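# Optimal Mixing of Gibbs Sampling at Every Fixed Temperature for Heterogeneous Servers Sharing a Few Convex Resources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gibbs sampling lets each server in a data center choose its own speed. For the per-slot problem of Ren and He's carbon-neutral controller COCA, its only guarantee is eventual convergence, with a worst case exponential in the number $N$ of servers. We prove that, with Boltzmann weights, the sampler mixes in $O(N\log N)$ iterations from every feasible start and at every fixed temperature. We assume bounded server parameters, convex load costs and a constant fraction of spare capacity. All servers may differ, and the order $N\log N$ is optimal. The result follows from a log-Sobolev inequality, with a constant independent of $N$, for any system of agents with boundedly many choices and bounded influence that are coupled convexly through a fixed number of prices. Neither smoothness nor weak interaction is required. We also show that the acceptance rule matters: the original weights $\exp(\delta/\text{cost})$ can mix exponentially slowly.

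**Keywords:** Data center, Distributed optimization, Gibbs sampling, Log-Sobolev inequality, Mixing time.

## 1. INTRODUCTION

An online controller for a large data center must solve a mixed-integer program in every time slot. Each server needs a discrete speed, and the workload must then be divided among the active servers. Ren and He [18] reduced long-term carbon neutrality to a sequence of such programs. To solve them distributedly they proposed GSD, a Gibbs sampler in which one server at a time tries a new speed.

Ren and He proved that the stationary law concentrates on optimal decisions as the sampler becomes greedier. They observed quick convergence in simulations, but stated an exponential worst case. This leaves open whether the distributed part of their controller scales.

Three features make the question difficult. First, the servers are heterogeneous, so the chain does not reduce to a few counts. Second, the cost has a kink where on-site renewable energy runs out, and there is a hard capacity constraint. Near either one, a single server can change every other server's incentive by a constant. Third, the load is redistributed after each move, so the cost need not be a function of a few linear statistics of the speeds.

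In this paper, we show that none of these features changes the order of the mixing time, under the boundedness and headroom assumptions of Section 2. The work differs from earlier analyses as follows.

• **Scope:** We allow any convex coupling through a fixed number of prices, for agents with boundedly many choices and bounded influence. To our knowledge, earlier near-linear bounds for such couplings need weak interaction or special structure, such as equal weights or a few agent types.

• **Approach:** We move the agents along flows that keep the shared resources balanced. This gives a spectral gap, which an entropy argument upgrades to a log-Sobolev inequality.

• **Performance:** At any fixed temperature, mixing takes $O(N\log N)$ iterations. An expected cost within $\varepsilon N$ of the optimum takes a number of updates per server that is independent of $N$, though exponential in $1/\varepsilon^2$.

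Sections 2 and 3 give the model and the problem. Section 4 states the results, and Section 5 examines their limits. Sections 6 and 7 review related work and conclude. The proofs are in the appendices.

## 2. MODEL

### 2.1 Data center

Server $i$ selects a speed $x_i$ from a finite set $S_i$ and receives a load $\lambda_i\in[0,\gamma x_i]$, where $\gamma\in(0,1)$ caps utilization. It draws power $e_i(\lambda_i,x_i)$ and incurs a delay cost $c_i(\lambda_i,x_i)$. Given a workload $\lambda\ge0$, a renewable supply $r\ge0$ and an electricity weight $W\ge0$, the cost of $x$ is

$$g(x)=\min\Big\{W\Big[\sum_i e_i(\lambda_i,x_i)-r\Big]^++\sum_i c_i(\lambda_i,x_i):\ 0\le\lambda_i\le\gamma x_i,\ \sum_i\lambda_i=\lambda\Big\}.\tag{1}$$

It is defined on the feasible set $\mathcal F=\{x:\gamma\sum_ix_i\ge\lambda\}$. Problem **P3** of [18] is to minimize $g$, with $W=Vw(t)+q(t)$ in the notation of that paper. We make two assumptions, both with a parameter $B\ge2$.

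*Boundedness assumption:* Each $S_i\subset[0,B]$ has at most $B$ elements, which are at least $1/B$ apart. Also $\gamma\ge1/B$ and $W\le B$. The functions $e_i$ and $c_i$ take values in $[0,B]$ and are convex, nondecreasing and $B$-Lipschitz in the load.

*Headroom assumption:* $\lambda\le\gamma\sum_i\max S_i-N/B$.

The affine power model and the queueing delay cost of [18] have the required form. Dividing the objective by $V+q(t)$ keeps $B$ independent of the carbon deficit $q(t)$.

### 2.2 Price-coupled systems

Let $L\ge1$. A **$(d,K,L)$-system** is a function on $\prod_{i=1}^NS_i$, with $|S_i|\le K$, of the form

$$H(x)=\max_{\mu\in\mathcal P}\Big\{h_0(\mu)+\sum_{i=1}^Nh_i(x_i,\mu)\Big\}.\tag{2}$$

The price set $\mathcal P$ is a nonempty compact convex subset of the unit ball of $\mathbb R^d$, and $h_0$ is concave and continuous on $\mathcal P$. Each $h_i(s,\cdot)$ is concave and $L$-Lipschitz on $\mathbb R^d$, and $|h_i(s,0)-h_i(s',0)|\le L$ for all $s,s'\in S_i$.

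Affine $h_i$ already give every function $\sum_i\phi_i(x_i)+\Psi(\sum_ia_i(x_i))$ with bounded $\phi_i,a_i$ and convex Lipschitz $\Psi:\mathbb R^d\to\mathbb R$. General concave $h_i$ arise by duality when continuous decisions are re-optimized, as in (1).

## 3. PROBLEM FORMULATION

We study the following sampler for a distribution $\pi$.

> **Algorithm 1.** Repeat:
> 1. Choose $i$ uniformly, and then $s\in S_i$ uniformly. Let $x'$ be $x$ with $x_i$ replaced by $s$.
> 2. Move to $x'$ with probability $\pi(x')/(\pi(x)+\pi(x'))$.

With $\pi\propto e^{\delta/g}$ on $\mathcal F$, this is the chain analyzed in [18]. We use $\pi\propto e^{-\beta g}$ on $\mathcal F$. These weights are the limit of the original ones when a constant $g_0\to\infty$ is added to the cost and $\delta=\beta g_0^2$. We also consider the *heat-bath* sampler, or log-linear learning, which redraws $x_i$ from its conditional law.

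Let $t_{\rm mix}(\varepsilon)$ be the number of iterations needed to come within total variation distance $\varepsilon$ of $\pi$ from the worst start. An *edge* is an unordered pair of states that differ in one coordinate. Define

$$Q_\pi(f)=\sum_{\text{edges }\{x,x'\}}\min\{\pi(x),\pi(x')\}\,(f(x)-f(x'))^2,\qquad \operatorname{Ent}_\pi(f^2)=\mathbb E_\pi\Big[f^2\log\frac{f^2}{\mathbb E_\pi f^2}\Big].$$

Our goal is to bound the second quantity by the first, with a constant independent of $N$.

## 4. PERFORMANCE ANALYSIS

### 4.1 General systems

**THEOREM 1.** *For each $d$ there is a constant $C_d$ with the following property. Let $H$ be a $(d,K,L)$-system, let $\pi\propto e^{-H}$, and put $\Gamma=\exp(C_d(L^2+\log K))$.*

**a.** *Every $f$ satisfies $\operatorname{Ent}_\pi(f^2)\le\Gamma\,Q_\pi(f)$.*

**b.** *Algorithm 1 and the heat-bath sampler satisfy $t_{\rm mix}(\varepsilon)\le\Gamma N\log(N/\varepsilon)$ for $0<\varepsilon\le1/2$.*

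PROOF. See Appendix A. ■

For $\beta>0$, the function $\beta H$ is a $(d,K,\max\{1,\beta L\})$-system. Thus these systems have no transition to slow mixing at any fixed temperature.

### 4.2 Server speed selection

**THEOREM 2.** *Under the boundedness and headroom assumptions, run Algorithm 1 with $\pi\propto e^{-\beta g}$ on $\mathcal F$. There is a constant $C_B$, depending only on $B$, such that the following hold.*

**a.** *For all $\beta>0$ and $0<\varepsilon\le1/2$, we have $t_{\rm mix}(\varepsilon)\le e^{C_B(1+\beta^2)}N\log(N/\varepsilon)$.*

**b.** *Let $0<\varepsilon\le1$ and $\beta=(1+\log B)/\varepsilon$. From every feasible start, the state $X_t$ after $t\ge e^{C_B/\varepsilon^2}N$ iterations satisfies $\mathbb E\,g(X_t)\le\min_{\mathcal F}g+\varepsilon N$.*

PROOF. See Appendix B. ■

The sampler never leaves the feasible set. The bounds count iterations, each of which solves one convex load distribution problem, as in [18].

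## 5. LIMITS OF THE RESULTS

• **Number of servers.** For a constant cost on $\{0,1\}^N$, Algorithm 1 is a lazy walk on the cube. It needs $\Omega(N\log N)$ steps, so the dependence on $N$ is optimal.

• **Temperature.** Let $H(x)=L|x_1+x_2-1|$ on $\{0,1\}^N$. The set $\{x_1=0\}$ has probability $1/2$, and the stationary flow out of it is at most $e^{-L}/N$. Hence $t_{\rm mix}(1/4)=\Omega(e^LN)$. Exponential dependence on the inverse temperature is therefore necessary. We do not close the gap between $e^{L}$ and $e^{O(L^2)}$.

• **Acceptance rule.** Let $N$ be a multiple of 100. Take $S_i=\{0,1\}$, $e_i=x_i$, $c_i=0$, $W=1$, $r=0$, $\gamma=1/2$ and $\lambda=N/200$. Then $g$ counts the active servers, and feasibility means $g\ge N/100$.

Use the original weights $e^{\delta/g}$ with $\delta=N^2/100$. The level $g=tN$ has total weight $\exp(N\phi(t)+O(\log N))$, where

$$\phi(t)=-t\log t-(1-t)\log(1-t)+\frac1{100t}.$$

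We have $\phi(0.01)>1$, $\phi(0.1)<0.43$, $\phi(0.5)>0.71$, and $\phi<0.8$ on $[0.1,1]$. For large $N$, the set $\{g\ge N/10\}$ therefore has probability below $1/2$ and conductance at most $e^{-N/4}$. Mixing takes $\Omega(e^{N/4})$ steps, although both of our assumptions hold with $B=3$.

## 6. RELATED WORK

**Gibbs sampling for resource allocation.** Shah and Shin [19] and Borowski and Marden [3] obtain near-linear convergence of modified log-linear learning for one or finitely many populations of interchangeable players. Kleer [12] proves rapid mixing for a class of symmetric congestion games after adding swap moves. For general potential games, the bounds of [14] are exponential in $N$. Lagrangian relaxation also gives near-optimal solutions of separable programs with few coupling constraints [2]. Our subject is the sampler itself, which needs no relaxation or rounding.

**Convex interactions of low rank.** The closest result is that of Mikulincer and Sohn [16]. They prove $O(N\log N)$ mixing for binary spins with one convex quadratic term whose pairwise couplings are at most $N^{-\epsilon}$. The equal-weight case is treated in [1]. Theorem 1 allows couplings of constant order, any fixed rank, nonsmooth costs and re-optimized loads. It does not contain [16], which has a sharp constant and permits an additional interaction matrix. Morris and Sinclair [17] prove polynomial mixing under a fixed number of hard knapsack constraints, with a bound of $N^{9/2+o(1)}$ for one constraint. For mean-field Langevin diffusions with smooth convex energy, log-Sobolev inequalities uniform in $N$ appear in [6, 20].

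**Techniques.** Centering at a mean-field product measure is used in [6], and combining a spectral gap with an entropy bound that has an additive error is used in [20]. Our recursion on variances follows Lu and Yau [13]; see also [5]. Exchanging coordinates between two configurations is central to [17]. We also use the derivative identity for box splines [8] and a Fourier minorant of the kind used in [7]. The main new steps are Lemmas 5, 8 and 9.

## 7. CONCLUSION

We proved optimal-order mixing, at every fixed temperature, for agents with boundedly many choices and bounded influence that are coupled convexly through a fixed number of prices. The result covers COCA's per-slot problem with Boltzmann weights, bounded parameters and spare capacity. The constants are large, and their exact dependence on the temperature and on the number of prices remains open.

## 8. REFERENCES

[1] N. Anari, F. Koehler, and T.-D. Vuong. Trickle-down in localization schemes and applications. In *STOC*, 2024.

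[2] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1976.

[3] H. Borowski and J. Marden. Fast convergence in semi-anonymous potential games. arXiv:1511.05913.

[4] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[5] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

[6] S. Chewi, A. Nitanda, and M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.

[7] H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Ann. of Math.*, 2003.

[8] C. de Boor, K. Höllig, and S. Riemenschneider. *Box Splines*. Springer, 1993.

[9] C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.

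[10] J. Hermon and Y. Peres. A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities. *Probab. Theory Related Fields*, 2018.

[11] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.

[12] P. Kleer. Sampling from the Gibbs distribution in congestion games. arXiv:2105.12982.

[13] S. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.*, 1993.

[14] A. Maddux, R. Ouhamma, and M. Kamgarpour. Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games. arXiv:2405.15497.

[15] L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 1997.

[16] D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.

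[17] B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*, 2004.

[18] S. Ren and Y. He. COCA: Online distributed resource management for cost minimization and carbon neutrality in data centers. In *SC*, 2013.

[19] D. Shah and J. Shin. Dynamics in congestion games. In *SIGMETRICS*, 2010.

[20] S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. Preprint, 2024.

## APPENDIX

## A. PROOF OF THEOREM 1

Throughout, $c$ and $C$ are positive constants that depend only on $d$. Put $b=e^{-3L}/K$, and let $C_b$ denote a quantity at most $b^{-C}$. These constants may change from line to line.

A *pinning* of $\pi$ is its conditional law given some coordinates. It comes from another $(d,K,L)$-system, because the pinned terms can be absorbed into $h_0$. Since $H$ changes by at most $3L$ along an edge, the one-site probabilities of every pinning are at least $b$.

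### A.1 Centering

Let $\alpha\le1/2$. A distribution $\nu$ is **$(\eta,\alpha)$-centered** in dimension $d$ if $\nu(x)=p(x)e^{-G(x)}/Z$, where

$$G(x)=R_x^*(u(x)),\qquad u(x)=\sum_iz_i(x_i),\qquad R_x=R_0+\sum_iR_i(x_i,\cdot).$$

Here $^*$ denotes the convex conjugate on $\mathbb R^d$, and we require the following.

- The measure $p$ is a product with $p_i(s)\ge\alpha$. Also $\mathbb E_pz_i=0$ and $|z_i|\le\eta$.
- Each $R_i(s,\cdot)$ is convex, nonnegative, $\eta$-Lipschitz and zero at the origin.
- $R_0$ is nonnegative, zero at the origin and $1/\eta$-strongly convex. It is continuous on a compact convex domain and is $+\infty$ elsewhere.

Given $\eta\in(0,1)$, rescale $\mu$ in (2) so that the $h_i$ are $\eta/4$-Lipschitz and $\mathcal P$ lies in the ball of radius $4L/\eta$. Replace $h_0$ by $\tilde h_0=h_0-|\mu|^2/(2\eta)$, extended by $-\infty$ outside $\mathcal P$. Call the resulting energy $H_\eta$, and let $\pi_\eta\propto e^{-H_\eta}$. Then

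$$0\le H-H_\eta\le8L^2/\eta^3.\tag{3}$$

**LEMMA 1.** *(a) The distribution $\pi_\eta$ is $(\eta,b)$-centered in dimension $d$.*

*(b) Draw $x,x'$ independently from $\pi_\eta$ and condition on all unordered pairs $\{x_i,x'_i\}$. Where $x_i\ne x_i'$, let $\sigma_i=\pm1$ record which element belongs to $x$. The law of $\sigma$ is invariant under $\sigma\mapsto-\sigma$ and is $(\eta,1/2)$-centered in dimension $2d$.*

PROOF. Let $\mu^*$ maximize the strictly concave function

$$\tilde h_0(\mu)-\sum_i\log\sum_se^{-h_i(s,\mu)},$$

and set $p_i(s)\propto e^{-h_i(s,\mu^*)}$. Then $p_i(s)\ge b$. By optimality, there are supergradients $y_0$ of $\tilde h_0$ and $y_i(s)$ of $h_i(s,\cdot)$ at $\mu^*$ with $y_0+\sum_i\mathbb E_py_i=0$. Put $z_i=y_i-\mathbb E_py_i$ and

$$R_i(s,m)=h_i(s,\mu^*)+y_i(s)\cdot m-h_i(s,\mu^*+m).$$

Define $R_0$ from $\tilde h_0$ in the same way. Then $H_\eta(x)=\tilde h_0(\mu^*)+\sum_ih_i(x_i,\mu^*)+G(x)$. This proves (a), and uses only that the $h_i$ are $\eta/2$-Lipschitz.

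For (b), the symmetry comes from exchanging $x$ and $x'$. Apply the construction above to $H_\eta(x)+H_\eta(x')$ as a function of $\sigma$, with prices $(\mu,\mu')$. The strictly concave objective is symmetric in $\mu$ and $\mu'$. Its maximizer therefore has $\mu=\mu'$, which makes $p$ uniform. ■

### A.2 Volume estimates

For a covariance matrix $\Sigma$, write $J=\det(I+\Sigma)^{-1/2}$ and $|y|_*=|(I+\Sigma)^{-1/2}y|$.

**LEMMA 2.** *Let $X$ be a sum of independent mean-zero vectors of norm at most $2\eta$, with covariance $\Sigma$. If $\eta\le c$, then $\Pr(|X-y|\le1)\le CJ$ for all $y$, and $\Pr(|X-y|\le1)\ge cJ$ when $|y|_*\le c$.*

PROOF. Let $\varphi$ be the characteristic function of $X$, and put $q=\theta^\top\Sigma\theta$. On any fixed ball, expanding each factor gives $\varphi(\theta)=\exp(-\frac q2(1+O(\eta)))$. For fixed $a>0$, diagonalizing $\Sigma$ shows that the integral of $e^{-aq}$ over a fixed ball about the origin is comparable to $J$. The upper bound follows from Esseen's inequality [9], which states that $\Pr(|X-y|\le1)\le C\int_{|\theta|\le1}|\varphi|$.

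For the lower bound, let $\varrho=d+4$, $t=[1-|\theta|^2/\varrho^2]^+$ and $\zeta=t^3$. Then

$$\varrho^2(\zeta+\Delta\zeta)=t\big(\varrho^2t^2-(6d+24)t+24\big)\ge0.$$

So $\omega=\zeta*(\zeta+\Delta\zeta)$ is nonnegative, continuous, compactly supported and positive at the origin. Its Fourier transform is $(1-|z|^2)\hat\zeta(z)^2\le C\,\mathbf 1_{|z|\le1}$. Hence

$$C\Pr(|X-y|\le1)\ge\int\omega\,\varphi\,e^{-i\theta\cdot y}\ge\int\omega\,e^{-q/2}-C(\eta+|y|_*)\int\omega\,e^{-q/4}\ge cJ,$$

where we used $|\theta\cdot y|\le|y|_*\sqrt{|\theta|^2+q}$. ■

Fix a centered $\nu$, let $\Sigma=\operatorname{Cov}_p(u)$, and define

$$\bar R=\mathbb E_pR_x,\quad\bar G=\bar R^*,\quad\Omega_T=\{\bar G\le T\},\quad\Phi(y)=\bar G(y)+|y|_*,\quad V=\operatorname{vol}\{\Phi\le1\}.$$

Strong convexity of $\bar R$ gives $0\le\bar G(y)\le\eta|y|^2/2$ and $|\nabla\bar G|^2\le2\eta\bar G$. In particular, $\sqrt{\bar G}$ is $\sqrt\eta$-Lipschitz. Since $R_x\le\bar R/\alpha$,

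$$G\ge\bar G(\alpha u)/\alpha\ge2\bar G(\alpha u).\tag{4}$$

A *linear function* is a sum $\ell=\sum_i\ell_i(x_i)$ with $\mathbb E_p\ell_i=0$. Its norm is given by $\|\ell\|^2=\sum_i\max_s\ell_i(s)^2$.

The next lemma controls the effect of re-optimization, which makes $G$ depend on more than $u$.

**LEMMA 3.** *Let $T\ge1$, $0<\delta\le1/2$, $M=(T+2)/\delta$, and $D(x)=\max_{\bar R(m)\le M}|R_x(m)-\bar R(m)|$.*

*(a) Suppose $D(x)\le1$. If $u\in(1-\delta)\Omega_T$, then $|G(x)-\bar G(u)|\le D(x)$. If $u\notin(1+\delta)\Omega_T$, then $G(x)\ge T-1$.*

*(b) Under any law for which $\mathbb Ee^\ell\le C$ whenever $\|\ell\|\le1$, we have $\mathbb ED\le CM\sqrt{\eta/\alpha}$.*

PROOF. (a) If $u\in(1-\delta)\Omega_T$, then $u\cdot m-\bar R(m)\le T-\delta\bar R(m)$. The concave functions $u\cdot m-\bar R(m)$ and $u\cdot m-R_x(m)$ therefore vanish at $0$ and are negative on $\{\bar R=M\}$. Both attain their maxima in $\{\bar R\le M\}$, which gives the first claim.

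For the second claim, put $u_0=u/(1+\delta)$ and choose $m$ with $u_0\cdot m-\bar R(m)>T$. If $\bar R(m)\le M$, then $u\cdot m-R_x(m)\ge T-1$. Otherwise shrink $m$ towards $0$ until $\bar R(m)=M$. By concavity $u_0\cdot m\ge M$, so $u\cdot m-R_x(m)\ge\delta M-1>T$.

(b) The process $R_x(m)-\bar R(m)$ vanishes at $m=0$, and its index set lies in the ball of radius $\sqrt{2M}$. Its increment between $m$ and $m'$ is a linear function with $\max_s|\ell_i|\le2\eta|m-m'|$ and $\sum_i\max_s|\ell_i|\le4M/\alpha$. Thus $\|\ell\|^2\le8\eta M|m-m'|/\alpha$.

Chain over nets of mesh $2^{-j}\sqrt{2M}$, which have at most $(C2^j)^d$ points. By the exponential moment bound, level $j$ contributes at most $C(1+j)2^{-j/2}M\sqrt{\eta/\alpha}$ in expectation. Summing over $j\ge0$ proves the claim. ■

**LEMMA 4.** *If $\eta\le c\alpha$, then $Z\ge cJV$, and*

$$\mathbb E_\nu\exp(\ell+G/2+|u|_*)\le C\alpha^{-d}\qquad\text{whenever }\|\ell\|\le1.\tag{5}$$

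*Moreover, let $q$ be any product measure and $J_q=\det(I+\operatorname{Cov}_qu)^{-1/2}$. For $0<t\le1$,*

$$\mathbb E_q\exp(-G-t|u|_*)\le C(\alpha t)^{-d}\,(J_q/J)\,Z.\tag{6}$$

PROOF. By convexity, $\{\Phi\le j\}\subset j\{\Phi\le1\}$ for $j\ge1$, so $\int e^{-\Phi}\le CV$. If $|y-u|\le1$, then $\Phi(ty/2)\le\Phi(tu)/2+1$. Averaging over such $y$ and applying Lemma 2 gives

$$\mathbb E_qe^{-\Phi(tu)}\le C\int\Pr\nolimits_q(|u-y|\le1)\,e^{-\Phi(ty/2)}dy\le Ct^{-d}J_qV.\tag{7}$$

Next, $e^{\ell+2|u|_*}$ is at most the sum of $e^{\ell'}$ over the functions $\ell'=\ell+2\epsilon\cdot(I+\Sigma)^{-1/2}u$ with $\epsilon\in\{\pm1\}^d$. Each $\ell'$ has independent mean-zero summands bounded by $2$, and its variance is at most $C$. So $\mathbb E_pe^{\ell'}\le C$. The product measure $q\propto pe^{\ell'}$ has $q_i\ge e^{-4}p_i$, so $\operatorname{Cov}_qu\succeq e^{-4}\Sigma$ and $J_q\le CJ$. By (7),

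$$\mathbb E_p\exp\big(\ell+2|u|_*-\Phi(tu)\big)\le Ct^{-d}JV.\tag{8}$$

Let $\mathcal E$ be the event that $u$ is within distance $1$ of $c_0\{\Phi\le1\}$, where $c_0\le1/4$ is a small constant. Integrating the lower bound of Lemma 2 over that set gives $p(\mathcal E)\ge cJV$. On $\mathcal E$, convexity gives $\Phi(2u)\le3$.

By (8) with $t=1$, the law $p(\cdot\mid\mathcal E)$ meets the hypothesis of Lemma 3(b). Apply Lemma 3 with $T=3$ and $\delta=1/2$. With conditional probability at least $1/2$ we have $D\le1$, and then $G\le4$. Hence $Z\ge cJV$.

Now (5) follows from (4) and (8) with $t=\alpha$. Finally, (6) follows from (7), since $G+t|u|_*\ge\Phi(\alpha tu)$. ■

### A.3 Balanced flows

Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $u=A\sigma$, where $A$ has columns $a_j\in\mathbb R^d$ with $|a_j|\le\eta$. Write $\partial_jF=\frac12(F|_{\sigma_j=1}-F|_{\sigma_j=-1})$.

Let $w$ be a bounded log-concave function that is positive near the origin. Put $w^+(\sigma)=\sup_{|z|\le1}w(A\sigma+z)$. Let $w_j(\sigma)$ be the smaller of the values of $w^+$ at $\sigma$ and at its neighbor in direction $j$.

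**LEMMA 5.** *For every unit vector $v$, there are a number $a$ and a probability density $k$ on the unit ball with the following property. With $\tilde w=\int k(z)w(u+z)\,dz$, every $F$ satisfies*

$$\big|\mathbb E[F\,(v\cdot\sigma-a)\,\tilde w]\big|\le C\sup_{|v'|\le1}\sum_j|v'_j|\,\mathbb E[w_j|\partial_jF|]+o(1)\sup_{|v'|\le1}\mathbb E\big[|F|(1+|v'\cdot\sigma|)w^+\big].\tag{9}$$

*Here $o(1)$ depends only on $d$ and $\eta$, and tends to zero with $\eta$.*

PROOF. Fix $\epsilon>0$. Choose $s>0$ and a smooth probability density $\psi$, supported in the ball of radius $1/2$, with $\|z\psi+s^2\nabla\psi\|_1\le\epsilon s$. A Gaussian of small variance $s^2$, smoothly cut off, will do. Below, $O(\eta)$ may depend on $\psi$.

Put $\Xi=AA^\top+s^2I$, and let $c_1,\dots,c_d$ be the columns of $\Xi^{-1/2}$. Set $v^0=v$ and $v^l=A^\top c_l$. Then $|v^l|\le1$ and $|c_l|\le1/s$.

*The kernel.* Let $\tau_j$ be the uniform law on the segment $[-a_j,a_j]$, and let $\tau_I$ be the convolution of the $\tau_j$ over $j\in I$. For smooth $\phi$,

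$$a_j\cdot\nabla(\tau_j*\phi)=\mathsf D_j\phi,\qquad\text{where }\mathsf D_j\phi(z)=\tfrac12\big(\phi(z+a_j)-\phi(z-a_j)\big).$$

For each $l\in\{0,\dots,d\}$, consider the polytope

$$\Big\{t\in\mathbb R^n:\ t_j\in\mathbb R_{\ge0}\,v_j^l\text{ for all }j,\quad At=Av^l,\quad\sum_j|t_j|=\sum_j|v_j^l|\Big\}.$$

It contains $v^l$ and is cut out of an orthant by $d+1$ linear equations. So $v^l=\mathbb E_t\,t$ for a random vertex $t$, whose support $I$ has at most $d+1$ elements. Define $\kappa^l=\mathbb E_t\tau_I$. For $v_j^l\ne0$, define $\kappa_j^l=\mathbb E_t[t_j\tau_{I\setminus\{j\}}]/v_j^l$. All of these are probability measures, and

$$Av^l\cdot\nabla(\kappa^l*\phi)=\mathbb E_t\sum_{j\in I}t_j\,a_j\cdot\nabla(\tau_I*\phi)=\sum_jv_j^l\,\mathsf D_j(\kappa_j^l*\phi).$$

Let $k=\psi*\kappa^0*\cdots*\kappa^d$. Obtain $k_j^l$ from $k$ by replacing $\kappa^l$ with $\kappa_j^l$, and take $k_j^l=k$ if $v_j^l=0$. Then

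$$Av^l\cdot\nabla k=\sum_jv_j^l\,\mathsf D_jk_j^l\qquad(l=0,\dots,d).\tag{10}$$

Put $\bar k_j^l(z)=\frac12(k_j^l(z+a_j)+k_j^l(z-a_j))$. Each of $k$, $k_j^l(\cdot\pm a_j)$ and $\bar k_j^l$ is an average of translates of $\psi$ by at most $C\eta$. For small $\eta$, these functions are supported in the unit ball, $\|k-\bar k_j^l\|_\infty=O(\eta)$, and $\|zk+s^2\nabla k\|_1\le2\epsilon s$.

*Summation by parts.* For $y\in\mathbb R^d$, write $z=y-u$ and $U(y)=\mathbb E[Fk(z)]$. The quantity $k_j^l(z+\sigma_ja_j)$ does not depend on $\sigma_j$, and

$$\sigma_jk_j^l(z+\sigma_ja_j)=\sigma_j\bar k_j^l(z)+\mathsf D_jk_j^l(z).$$

Multiply by $v_j^lF$, sum over $j$, take expectations and use (10). This gives

$$\begin{aligned}\Lambda_l(y)&:=\mathbb E[F\,(v^l\cdot\sigma)\,k(z)]+Av^l\cdot\nabla U\\&=\sum_jv_j^l\,\mathbb E\big[\partial_jF\;k_j^l(z+\sigma_ja_j)\big]+\mathbb E\Big[F\sum_jv_j^l\sigma_j\,(k-\bar k_j^l)(z)\Big].\end{aligned}$$

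Let $\mathcal A$ and $\mathcal B$ be the two suprema in (9). Integrate against $w(y)\,dy$, taking $z$ as the variable of integration. For fixed $z$, the last inner sum is linear in $\sigma$, with a coefficient vector of norm $O(\eta)$. Therefore

$$\int|\Lambda_l|\,w\le\mathcal A+O(\eta)\mathcal B.$$

Put $\Theta=\Xi^{-1/2}(yU+\Xi\nabla U)$. For $l\ge1$ we have $v^l\cdot\sigma=c_l\cdot(y-z)$, so

$$\Theta_l=\Lambda_l+\mathbb E\big[F\,c_l\cdot(zk+s^2\nabla k)(z)\big].$$

Hence $\int|\Theta|\,w\le d\mathcal A+(2d\epsilon+O(\eta))\mathcal B$.

*The resource directions.* Let $\xi=\Xi^{-1/2}y$ and $e=\Xi^{-1/2}Av$, so that $|e|\le1$. For any $a$,

$$\mathbb E[F\,(v\cdot\sigma-a)\,k(z)]=\Lambda_0-e\cdot\Theta+(e\cdot\xi-a)\,U.\tag{11}$$

Take $a$ to be the mean of $e\cdot\xi$ under the law with density proportional to $e^{-|\xi|^2/2}w$. By Caffarelli's theorem [4], a standard Gaussian reweighted by a log-concave function is a 1-Lipschitz image of the standard Gaussian. This law therefore inherits the Gaussian inequality $|\operatorname{Cov}(\phi_1,\phi_2)|\le\operatorname{Lip}(\phi_1)\,\mathbb E|\nabla\phi_2|$.

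Apply it with $\phi_1=e\cdot\xi$ and $\phi_2=Ue^{|\xi|^2/2}$, for which $\nabla_\xi\phi_2=\Theta e^{|\xi|^2/2}$. We obtain

$$\Big|\int(e\cdot\xi-a)\,U\,w\Big|\le\int|\Theta|\,w.$$

Integrating (11) against $w$ bounds the left side of (9) by $(2d+1)\mathcal A+(4d\epsilon+O(\eta))\mathcal B$. Since $\epsilon$ was arbitrary, the lemma follows. ■

### A.4 Spectral gap

**LEMMA 6.** *There is $\eta>0$, depending only on the dimension, with the following property. Let $\nu$ be an $(\eta,1/2)$-centered law on $\{\pm1\}^n$ that is invariant under $\sigma\mapsto-\sigma$. For every $f$ and every unit vector $v$,*

$$|\mathbb E_\nu[f\,v\cdot\sigma]|\le C\sqrt{Q_\nu(f)}+\tfrac13\|f\|_{L^2(\nu)}.$$

PROOF. Here $p$ is uniform and $u=A\sigma$. Fix $T,t\ge2$ and $0<\delta\le1/8$, and take $M$ and $D$ from Lemma 3. All $o(1)$ terms refer to $\eta\to0$ with these parameters fixed, and are uniform in $\nu$. For $\eta\le\delta^2$, the unit ball lies in $\delta\Omega_T$.

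*Most of the mass is good.* Call $\sigma$ good if $D\le\eta^{1/4}$ and $u\in(1-3\delta)\Omega_T$. By (4), (5) and Lemma 3,

$$\nu(D>\eta^{1/4})=o(1),\qquad\nu\big(D\le1,\ u\notin(1+\delta)\Omega_T\big)\le Ce^{-T/2},\qquad\nu\big(\Phi(u/2)>t\big)\le Ce^{-t}.$$

For every other $\sigma$ that is not good, the unit ball around $u$ lies in $\mathcal O\setminus(1-4\delta)\Omega_T$, where

$$\mathcal O=4t\{\Phi\le1\}\cap(1+2\delta)\Omega_T.$$

Scaling $\mathcal O$ by $(1-4\delta)/(1+2\delta)$ maps it into $\mathcal O\cap(1-4\delta)\Omega_T$. So the difference set has volume at most $C\delta t^dV$. By Lemma 2 and $\nu\le p/Z$, these $\sigma$ have probability at most $C\delta t^dJV/Z\le C\delta t^d$. In total,

$$\nu(\text{not good})\le C\big(e^{-T/2}+e^{-t}+\delta t^d\big)+o(1).\tag{12}$$

*Applying the flow.* Use Lemma 5 with

$$w=e^{-\bar G}\,\mathbf 1_{(1-2\delta)\Omega_T},\qquad\chi=[1-2D]^+,\qquad F=f\chi.$$

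If $w^+>0$, then $u\in(1-\delta)\Omega_T$. Lemma 3(a) and the Lipschitz bound on $\sqrt{\bar G}$ give $w^+\le3e^{-G}$ wherever $D\le1$. They also show that $\vartheta=\chi\tilde we^G$ lies in $[0,3]$ and equals $1+o(1)$ on the good set.

Let $m$ attain $D(\sigma)$. Flipping $\sigma_j$ lowers $D$ by at most $|R_j(1,m)-R_j(-1,m)|$. These numbers are at most $\eta\sqrt{2M}$ and sum to at most $2M$, so their squares sum to $o(1)$.

It follows that $D\le1$ at both ends of any edge on which $F$ is not identically zero. Also, if $\sigma$ is the endpoint of an edge $\{\sigma,\sigma'\}$ with the larger $D$, then

$$|F(\sigma')-F(\sigma)|\le|f(\sigma')-f(\sigma)|+2|f(\sigma)|\,(D(\sigma)-D(\sigma')).$$

Hence $Q_\nu(F)\le2Q_\nu(f)+o(1)\|f\|_2^2$. Divide (9) by $Z$, and use Cauchy–Schwarz and (5). The result is

$$|\mathbb E_\nu[f\vartheta\,(v\cdot\sigma-a)]|\le C\sqrt{Q_\nu(f)}+o(1)\|f\|_2.\tag{13}$$

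By (5), $\|v\cdot\sigma\|_4\le C$, and by symmetry $\mathbb E_\nu[v\cdot\sigma]=0$. Taking $f=1$ in (13) gives $|a|\,\mathbb E_\nu\vartheta\le C\|\vartheta-1\|_4+o(1)$.

Choose $T$ and $t$ large, then $\delta$ small, and then $\eta$ small. By (12), this makes $\|\vartheta-1\|_4$, and hence $|a|$ and $\|\vartheta(v\cdot\sigma-a)-v\cdot\sigma\|_2$, as small as we wish. The lemma follows from (13). ■

**LEMMA 7.** *Every $(d,K,L)$-system satisfies $\operatorname{Var}_\pi f\le\Gamma_0Q_\pi(f)$ with $\Gamma_0=e^{CL^2}$.*

PROOF. Fix $\eta$ from Lemma 6 in dimension $2d$. We first work with $\pi_\eta$.

Assume $\mathbb Ef=0$, and put $f_i=\mathbb E[f\mid x_i]$ and $\mathcal V=\sum_i\operatorname{Var}f_i$. For independent copies $x,x'$,

$$\mathcal V=\mathbb E\Big[f(x)\sum_i\big(f_i(x_i)-f_i(x_i')\big)\Big].$$

Condition as in Lemma 1(b), and call the conditional law $\nu$. The inner sum becomes $v\cdot\sigma$, where $v$ depends on the conditioning and $\mathbb E|v|^2=2\mathcal V$.

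We also have $\mathbb EQ_\nu(f)\le Q_{\pi_\eta}(f)$. Indeed, an edge $\{x,y\}$ receives the total weight $\sum\min\{\pi_\eta(x)\pi_\eta(x'),\pi_\eta(y)\pi_\eta(y')\}$. The sum is over the pairs $(x',y')$ for which swapping one coordinate turns $(x,x')$ into $(y,y')$, so it is at most $\min\{\pi_\eta(x),\pi_\eta(y)\}$.

Lemma 6 and Cauchy–Schwarz give $\mathcal V\le\sqrt{2\mathcal V}\,(C\sqrt{Q(f)}+\frac13\sqrt{\operatorname{Var}f})$. Thus, for some $C_0=C_0(d)$,

$$\mathcal V\le C_0Q(f)+\tfrac12\operatorname{Var}f.$$

This also holds for every pinning of $\pi_\eta$. We show that $\operatorname{Var}f\le2C_0Q(f)$ by induction on the number $n$ of free coordinates. The case $n=0$ is trivial. For $n\ge1$, each edge survives $n-1$ of the $n$ choices of a pinned coordinate, so

$$n\operatorname{Var}f=\sum_i\mathbb E\operatorname{Var}(f\mid x_i)+\mathcal V\le2C_0(n-1)Q(f)+C_0Q(f)+\tfrac12\operatorname{Var}f.$$

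Rearranging and dividing by $n-\frac12$ closes the induction.

Finally, changing the energy by at most $\Delta$ changes the constant in this inequality by a factor of at most $e^{2\Delta}$ [11]. The lemma follows from (3). ■

### A.5 Entropy

A spectral gap alone gives only $O(N^2)$ mixing. The improvement rests on the next lemma, in which the coefficient of the leading term must be exactly one.

**LEMMA 8.** *For every $(d,K,L)$-system and every distribution $\rho$, the marginals satisfy*

$$\sum_i\operatorname{KL}(\rho_i\|\pi_i)\le\operatorname{KL}(\rho\|\pi)+C_b\sqrt{1+\operatorname{KL}(\rho\|\pi)}.$$

PROOF. Take $\eta=cb$ and $\nu=\pi_\eta$, so that Lemma 4 applies with $\alpha=b$. Let $q=\bigotimes_i\rho_i$, $a=\operatorname{KL}(\rho\|\nu)$ and $h=\operatorname{KL}(q\|p)$. Then

$$a=h+\operatorname{KL}(\rho\|q)+\mathbb E_\rho G+\log Z.$$

We use the variational inequality $\mathbb E_\rho\phi\le\operatorname{KL}(\rho\|q)+\log\mathbb E_qe^\phi$, with $\phi=-G-t|u|_*$. By (6),

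$$h\le a+t\,\mathbb E_\rho|u|_*+\log\big(C(bt)^{-d}J_q/J\big).$$

The variational inequality relative to $\nu$, together with (5), gives $\mathbb E_\rho|u|_*\le a+\log(Cb^{-d})$.

By Pinsker's inequality, the bound $q_i\ge p_i/2$ fails for at most $n_0=2h/b^2$ coordinates. Hence $\Sigma\preceq2\operatorname{Cov}_qu+n_0I$, and $J_q/J\le(2+n_0)^{d/2}$.

Taking $t=1/(1+a)$ gives $h\le a+C\log((2+a+h)/b)$, and therefore $h\le a+C\log((2+a)/b)$. By (3), $a\le\operatorname{KL}(\rho\|\pi)+C_b$. Thus

$$h\le\operatorname{KL}(\rho\|\pi)+C_b\sqrt{1+\operatorname{KL}(\rho\|\pi)}.\tag{14}$$

It remains to replace $p_i$ by $\pi_i$. Applying (14) to $\rho=\pi$ and using Pinsker's inequality gives $\sum_i\|\pi_i-p_i\|_1^2\le C_b$. Since $\pi_i,p_i\ge b$ and $\mathbb E_{\pi_i}\log(p_i/\pi_i)\le0$,

$$\sum_i\operatorname{KL}(\rho_i\|\pi_i)=h+\sum_i\mathbb E_{\rho_i}\log\frac{p_i}{\pi_i}\le h+\frac1b\sum_i\|\rho_i-\pi_i\|_1\|\pi_i-p_i\|_1\le h+C_b(1+\sqrt h).$$

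Combining this with (14) proves the lemma. ■

**LEMMA 9.** *If $f\ge0$ is supported on a set $\mathcal S$ with $\pi(\mathcal S)\le1/2$, and $\mathbb E_\pi f^2=1$, then $\log(1/\pi(\mathcal S))\le C_b\Gamma_0Q_\pi(f)$.*

PROOF. Put $m=\lfloor N/(8\Gamma_0Q_\pi(f))\rfloor$. Since $\operatorname{Var}_\pi f\ge1/2$, Lemma 7 gives $m\le N/4$. If $m=0$, the claim follows from $\pi(\mathcal S)\ge b^N$. So assume $m\ge1$.

*A revealing process.* Draw $x$ from $f^2\pi$. Independently, draw a uniform sequence of distinct coordinates $i_N,i_{N-1},\dots,i_{m+1}$. Call this joint law $\omega_0$. Let $\mathcal H_k$ be the history $(i_j,x_{i_j})_{j>k}$, which leaves $k$ coordinates free, and let $\pi^k$ be the corresponding pinning of $\pi$.

If $f^2>4\mathbb E_{\pi^m}f^2$, then $f^2\le4(f-\mathbb E_{\pi^m}f)^2$. Apply Lemma 7 to the pinnings and average. Each coordinate stays free with probability $m/N$, so

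$$\omega_0\big(f^2>4\mathbb E_{\pi^m}f^2\big)\le4\Gamma_0\frac mNQ_\pi(f)\le\frac12.$$

Let $\omega$ be $\omega_0$ conditioned on the complementary event. Then $\operatorname{KL}(\omega\|\omega_0)\le\log2$. Define

$$a_k=\mathbb E_\omega\operatorname{KL}\big(\omega(x\mid\mathcal H_k)\,\|\,\pi^k\big),\qquad\kappa_k=\mathbb E_\omega\operatorname{KL}\big(\omega(i_k\mid x,\mathcal H_k)\,\|\,\text{uniform}\big).$$

The chain rule gives $\sum_k\kappa_k\le\log2$. The law $\omega_0(x\mid\mathcal H_m)$ has density $f^2/\mathbb E_{\pi^m}f^2$ with respect to $\pi^m$, and this density is at most $4$ on the support of $\omega$. So the chain rule also gives $a_m\le\log2+\log4$. Since $x\in\mathcal S$ under $\omega$, we have $a_N\ge\log(1/\pi(\mathcal S))$.

*One step.* Condition on $\mathcal H_k$. Let $\rho$ be the law of $x$, and let $r_i=\rho_i/\pi^k_i\le1/b$. Let $P$ be the law of $(i_k,x_{i_k})$. Define $P_0(i,s)=\rho_i(s)/k$ and $P_1(i,s)=\pi_i^k(s)/k$.

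The chain rule and data processing give

$$a_k+\kappa_k=a_{k-1}+\mathbb E\operatorname{KL}(P\|P_1),\qquad\mathbb E\operatorname{KL}(P\|P_0)\le\kappa_k.$$

Hence $a_k-a_{k-1}\le\mathbb E\,\mathbb E_P\log r_i(s)$.

For $0<\epsilon\le1$ and $0\le r\le1/b$, Taylor's theorem and $r\log^2r\le(r-1)^2$ give

$$r^{1+\epsilon}-r\le\epsilon\,r\log r+\epsilon^2(r-1)^2/b.$$

Together with Pinsker's inequality, this yields

$$\log\mathbb E_{P_0}r_i(s)^\epsilon\le\frac{\epsilon(1+C_b\epsilon)}k\sum_i\operatorname{KL}(\rho_i\|\pi_i^k).$$

Apply the variational inequality to $\epsilon\log r_i(s)$, then Lemma 8 to $\pi^k$, and then Jensen's inequality. We obtain

$$a_k-a_{k-1}\le\frac{\kappa_k}\epsilon+\frac{1+C_b\epsilon}k\big(a_k+C_b\sqrt{1+a_k}\big).$$

*Summing the steps.* Put $y_k=\sqrt{1+a_k}$ and choose $\epsilon=1/y_k$. Then

$$y_{k-1}^2\ge(1-1/k)\,y_k^2-C_b\,y_k\,(1/k+\kappa_k).$$

For $s,t\ge0$ we have $\sqrt{[s^2-st]^+}\ge s-t$. Since $k\ge2$, it follows that

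$$\frac{y_{k-1}}{\sqrt{k-1}}\ge\frac{y_k}{\sqrt k}-C_b\,\frac{1/k+\kappa_k}{\sqrt{k-1}}.$$

Summing over $m<k\le N$ gives $y_N/\sqrt N\le(y_m+C_b)/\sqrt m$. Therefore

$$\log(1/\pi(\mathcal S))\le a_N\le C_bN/m\le C_b\Gamma_0Q_\pi(f).\qquad■$$

### A.6 Completing the proof

We use two published facts about finite reversible chains. Let $\mathcal E_P$ denote the Dirichlet form of a kernel $P$.

1. Suppose $\log(1/\pi(\mathcal S))\,\mathbb E_\pi f^2\le A\,\mathcal E_P(f)$ whenever $f\ge0$ is supported on a set $\mathcal S$ with $\pi(\mathcal S)\le1/2$. Then $\operatorname{Ent}_\pi(f^2)\le C'A\,\mathcal E_P(f)$ for all $f$, where $C'$ is universal [10].
2. If $\operatorname{Ent}_\pi(f^2)\le A\,\mathcal E_{P^2}(f)$ for all $f$, then $\operatorname{KL}(\rho P\|\pi)\le(1-1/A)\operatorname{KL}(\rho\|\pi)$ for all $\rho$ [15].

The form $Q_\pi$ is a multiple of the Dirichlet form of a Metropolis chain. So the first fact and Lemma 9 prove part (a).

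Both samplers satisfy $\mathcal E_P\ge bQ_\pi/(2N)$ and $P(x,x)\ge b$. Hence $\mathcal E_{P^2}\ge2b\,\mathcal E_P\ge b^2Q_\pi/N$. By the second fact, each step multiplies the relative entropy by at most $1-b^2/(\Gamma N)$. The relative entropy starts at no more than $N\log(1/b)$. Pinsker's inequality gives part (b), after enlarging $C_d$. ■

## B. PROOF OF THEOREM 2

We replace the capacity constraint by a penalty, apply Theorem 1, and then return to the feasible set. The constant $C_B$ may change from line to line.

**Penalized cost.** For any $x$, define

$$g_M(x)=\min_{0\le\lambda_i\le\gamma x_i}\Big\{W\Big[\sum_ie_i-r\Big]^++\sum_ic_i+M\Big[\lambda-\sum_i\lambda_i\Big]^+\Big\}.$$

Serving one more unit of load costs between $0$ and $M_0=B^2+B$. Write $\operatorname{def}(x)=[\lambda-\gamma\sum_ix_i]^+$. For $M\ge M_0$, it follows that

$$g_M=g\ \text{ on }\mathcal F,\qquad g_M=g_{M_0}+(M-M_0)\operatorname{def}\ \text{ everywhere}.$$

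By the minimax theorem,

$$g_M(x)=\max_{\mu\in[0,1]^2}\Big\{M\lambda\mu_1-Wr\mu_2+\sum_i\min_{0\le l\le\gamma x_i}\big[c_i(l,x_i)+\mu_2We_i(l,x_i)-\mu_1Ml\big]\Big\}.$$

Each inner minimum is concave and Lipschitz in $\mu$ on $\mathbb R^2$. After rescaling $\mu$, the function $\beta g_M$ is a $(2,B,L)$-system with $L\le C_B(1+\beta M)$. The same formula shows that $g_{M_0}$ changes by at most $C_B$ along an edge.

**Extending a test function.** Let $f$ be defined on $\mathcal F$. Write $x^i$ for $x$ with server $i$ raised to its top speed, and $I(x)$ for the set of servers below their top speed. By the headroom assumption, $|I(x)|\ge N/B^2$ for infeasible $x$. Extend $f$, in decreasing order of capacity, by

$$f(x)=\frac1{|I(x)|}\sum_{i\in I(x)}f(x^i)\qquad(x\notin\mathcal F).$$

Write each edge as $(x,x')$, where $x$ has the lower capacity, and call $\lceil B^2\operatorname{def}(x)\rceil$ its *level*. Level $0$ consists of the edges inside $\mathcal F$. Let

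$$E_k=\sum_{\text{level }k}e^{-\beta g_{M_0}(x)}\,(f(x)-f(x'))^2.$$

An edge of level $k\ge1$ satisfies

$$(f(x)-f(x'))^2\le\frac{2B^2}N\sum_{i\in I(x)}\Big[\big(f(x^i)-f(x'^{\,i})\big)^2+\big(f(x'^{\,i})-f(x')\big)^2\Big].$$

Raising a speed adds at least $1/B^2$ to the capacity, so every nonzero term on the right belongs to an edge of level below $k$. The lower endpoint of that edge is a neighbor of $x$. A given edge appears in each of the two positions for at most $BN$ triples $(x,x',i)$. Hence

$$E_k\le C_1\sum_{j<k}E_j,\qquad C_1=4B^3e^{C_B\beta},$$

and so $E_k\le(1+C_1)^kE_0$.

**Comparing the inequalities.** Choose $M$ so that $\beta(M-M_0)=B^2\log(2+2C_1)$. Then $L\le C_B(1+\beta)$. Write $Q$ and $\operatorname{Ent}$ with unnormalized weights, using the subscript $M$ for $e^{-\beta g_M}$ on all states and $\mathcal F$ for $e^{-\beta g}$ on $\mathcal F$. Then

$$Q_M(f)\le E_0+\sum_{k\ge1}(2+2C_1)^{-(k-1)}E_k\le(3+2C_1)E_0\le e^{C_B(1+\beta)}Q_{\mathcal F}(f).$$

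Entropy is the infimum over $t>0$ of the weighted sum of the nonnegative terms $f^2\log(f^2/t)-f^2+t$. Therefore $\operatorname{Ent}_{\mathcal F}(f^2)\le\operatorname{Ent}_M(f^2)$. Theorem 1(a), applied to $\beta g_M$, now gives

$$\operatorname{Ent}_\pi(f^2)\le e^{C_B(1+\beta^2)}\,Q_\pi(f)$$

for $\pi\propto e^{-\beta g}$ on $\mathcal F$.

**Mixing and cost.** Algorithm 1 has $\mathcal E_P\ge Q_\pi/(2BN)$ and $P(x,x)\ge1/B$. Since $0\le g\le M_0N$, the initial relative entropy is at most $C_B(1+\beta)N$. As in Section A.6, the law $\rho_t$ of $X_t$ satisfies

$$\operatorname{KL}(\rho_t\|\pi)\le C_B(1+\beta)N\exp\Big(-\frac{t}{e^{C_B(1+\beta^2)}N}\Big).$$

Pinsker's inequality proves part (a).

For part (b), the Shannon entropy of $\rho_t$ is at most $N\log B$, and the partition function is at least $e^{-\beta\min g}$. Thus

$$\mathbb E\,g(X_t)\le\min_{\mathcal F}g+\frac{N\log B+\operatorname{KL}(\rho_t\|\pi)}\beta.$$

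With $\beta=(1+\log B)/\varepsilon$ and $t\ge e^{C_B/\varepsilon^2}N$, the relative entropy is at most $N$. The last term is then at most $\varepsilon N$. ■
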